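# An Entropy Threshold for Exact Uncertainty Bounds in Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling the labels yields confidence regions with exact, distribution-free coverage for the whole regression function of binary classification. This paper determines how much of this exactness survives when a single quantity is of interest, such as one coefficient or the misclassification probability at a given input. For linear models with an analytic link and continuous inputs, non-trivial exact confidence sets exist if and only if the link is a rational function. For logistic regression, where they do not exist, we find the sharp limit of accuracy. Let $n$ be the sample size, $d$ the number of continuous nuisance covariates, and $H_*$ the conditional entropy of a label given its input. If $r<H_*/d$, a resampling algorithm has coverage error at most $\exp(-e^{rn})$ under every input distribution and is asymptotically equivalent to the maximum likelihood interval. If $r>H_*/d$, no method with this coverage error is even consistent.

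## I. Introduction

In binary classification the *regression function*, the conditional mean of the label given the input, determines both the best prediction and the probability that it is wrong. Csáji and Tamás [1] built confidence regions for this function by resampling the labels from each candidate model and ranking the observed sample among the simulated ones. Their regions have *exact* coverage for every sample size and every input distribution. Further constructions and shrinkage guarantees followed in [2], [3], and conservative finite-sample regions for logistic regression were studied in [4].

Often only one number is needed, for example the misclassification probability at one input. A region for the whole function induces a confidence set for such a number [1], but the induced set is in general conservative. Resampling does not apply directly either, because a candidate value no longer determines the law of the labels: the other parameters have become *nuisance* parameters.

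For logistic regression with integer-valued nuisance covariates, the classical remedy is to condition on their sufficient statistic [5], [6]. It is well known that this fails for continuous covariates, since the statistic then determines every label. McCormack [7] proved a related impossibility result for multinomial models. One can instead condition approximately [8], [9], use higher-order expansions [10], or bootstrap [11]. The guarantees in these works are vanishing or polynomially small errors. To our knowledge, the smallest coverage error compatible with useful inference has not been determined, even roughly.

We first show that exactness is possible only for rational link functions (Theorem 1). Our main result then locates the limit for logistic regression. Suppose that the coverage probability must be within $\exp(-e^{rn})$ of its nominal value.

- If $r<H_*/d$, this requirement is asymptotically free. A resampling algorithm meets it and has the same endpoints as the Wald interval, up to $o_P(n^{-1/2})$ (Theorems 2 and 3).
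- If $r>H_*/d$, every method that meets it covers all values near the truth, asymptotically, as often as it covers the truth (Theorem 4).

For example, take an intercept of interest, one continuous feature, and labels that happen to be fair coins. Then a coverage error of $\exp(-1.99^n)$ costs nothing asymptotically, while $\exp(-2.01^n)$ rules out consistency.

The threshold comes from a count. An error of $e^{-K}$ imposes roughly $K^d$ moment conditions on a test, and there are roughly $e^{nH_*}$ typical label vectors with which to satisfy them.

## II. Preliminaries

### A. Logistic Classification

We observe an i.i.d. sample $(x_j,Y_j)$, $j=1,\dots,n$, with labels $Y_j\in\{+1,-1\}$, and write $Y=(Y_1,\dots,Y_n)$. The inputs $x_j=(w_j,z_j)$ have an unknown distribution $P$ and satisfy $|x_j|\le b$ for a known $b\ge1$, where $|\cdot|$ is the Euclidean norm. The covariate of interest is $w_j\in\mathbb R$. The nuisance covariates $z_j$ lie in
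$$\mathbb G\doteq\mathbb R^d\times\mathbb Z^{d_0},\qquad d\ge1,\quad d_0\ge0,\quad k\doteq d+d_0 .$$
The integer coordinates may include an intercept and dummy variables. Integrals and volumes on $\mathbb G$ refer to the product of Lebesgue and counting measure.

The candidate regression functions are
$$f_\theta(x)=\tanh(\theta^{\mathrm T}x/2),\qquad \theta=(\beta,\gamma)\in\Theta\doteq\{\theta\in\mathbb R^{1+k}:|\theta|<B\},$$
and the true parameter is $\theta^*=(\beta^*,\gamma^*)$. Given the inputs, a label vector $y$ has probability
$$p_\theta(y)=\prod_{j=1}^n\frac{1+y_jf_\theta(x_j)}2\;\propto\;\exp\big(\beta t(y)+\gamma^{\mathrm T}s(y)\big),\tag{1}$$
where
$$t(y)\doteq\sum_{j:\,y_j=+1}w_j,\qquad s(y)\doteq\sum_{j:\,y_j=+1}z_j .$$

The target is $\beta^*$. This covers the misclassification probability at a query point. Take $w_j=1$ and let $z_j$ be the feature vector minus the query point. Then the prediction $+1$ at that point is wrong with probability $1/(1+e^{\beta^*})$.

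Our coverage guarantee needs no assumption on $P$. Statements about the size of the sets use the following.

- **(A1)** The vector $z_1$ has a density on $\mathbb G$ that is bounded by some $D<\infty$.
- **(A2)** The matrix $\mathbb E[x_1x_1^{\mathrm T}]$ is nonsingular, and the support of the integer part of $z_1$ generates the group $\mathbb Z^{d_0}$.

With natural logarithms, the *cross-entropy* of a model and the *conditional entropy* of a label are
$$H(\theta)\doteq-\mathbb E\log\frac{1+Y_1f_\theta(x_1)}2,\qquad H_*\doteq H(\theta^*).$$

We write $\mathbb P_x$ and $\mathbb E_x$ for the true probability and expectation given the inputs, and put $\bar s\doteq\mathbb E_xs(Y)$ and $\bar t\doteq\mathbb E_xt(Y)$. The probabilities $\eta_j\doteq\mathbb P_x(Y_j=+1)$ lie in $[\eta_0,1-\eta_0]$ for some constant $\eta_0>0$. The letters $c,C$ denote positive constants that do not depend on $n$.

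Let $\Sigma\doteq\mathbb E[\eta_1(1-\eta_1)x_1x_1^{\mathrm T}]$, $\nu\doteq\Sigma_{zz}^{-1}\Sigma_{zw}$ and $\tilde w_j\doteq w_j-\nu^{\mathrm T}z_j$. The efficient information and the efficient score are
$$I\doteq\mathbb E[\eta_1(1-\eta_1)\tilde w_1^2],\qquad \Delta(y)\doteq\frac{t(y)-\bar t-\nu^{\mathrm T}(s(y)-\bar s)}{\sqrt n}.$$
By standard likelihood theory [12], the Wald interval of level $1-\alpha$ has endpoints
$$\beta^*+\frac1{\sqrt n}\Big(\frac{\Delta(Y)}I\pm\frac{\Phi^{-1}(1-\alpha/2)}{\sqrt I}\Big)+o_P(n^{-1/2}),\tag{2}$$
where $\Phi$ is the standard normal distribution function. We call a sequence of confidence sets *efficient* if, with probability tending to one, they are intervals whose endpoints satisfy (2).

### B. Coverage Error

Fix $\alpha\in(0,1)$. A confidence set $\mathcal C_n\subseteq(-B,B)$ may depend on the sample and on independent randomization. We only require each event $\{\beta\in\mathcal C_n\}$ to be measurable. The *coverage error* is
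$$\operatorname{err}(\mathcal C_n)\doteq\sup_{P}\ \sup_{(\beta,\gamma)\in\Theta}\big|\,\mathbb P_{P,\beta,\gamma}(\beta\in\mathcal C_n)-(1-\alpha)\,\big| ,$$
and the set is *exact* if this error is zero.

For a fixed $\beta$, average the conditional probability of $\{\beta\notin\mathcal C_n\}$ given the sample over the $n!$ orderings of the sample. Denote the result by $\alpha+\psi(Y)$, suppressing the dependence on $\beta$ and the inputs. Then $|\psi|\le1$, and under every i.i.d. law
$$\mathbb P(\beta\notin\mathcal C_n)=\alpha+\mathbb E\,\psi(Y).\tag{3}$$
Adapting a term of [1], we call $\mathcal C_n$ *purely randomized* if, for each $\beta$, we have $\psi\equiv0$ for $P^n$-almost all inputs. Such a set covers every value with probability $1-\alpha$, whatever the true regression function is.

### C. Growth of Polynomials

We need two classical facts about a univariate polynomial $g$ of degree at most $K$ [13]. Bernstein's growth inequality gives
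$$|g(\zeta)|\le(2|\zeta|+1)^K\max_{[-1,1]}|g|,\qquad\zeta\in\mathbb C.\tag{4}$$
Moreover, $\log|g|$ lies below its Poisson integral. That is, if $N$ is a standard Cauchy variable, then
$$\log|g(\zeta)|\le\mathbb E\log|g(\operatorname{Re}\zeta+N\operatorname{Im}\zeta)|.\tag{5}$$

## III. Resampling Framework

### A. Conditioning on the Inputs

Resampling keeps the inputs fixed. Our first lemma shows that every very accurate distribution-free method must also be accurate conditionally on the inputs. It is a quantitative form of the completeness of the order statistics, and it holds for any family $f_\theta$ that is continuous in $\theta$.

**Lemma 1.** *Let $\operatorname{err}(\mathcal C_n)\le\varepsilon$, and fix $\beta$ and $P$. For $P^n$-almost all inputs,*
$$\Big|\sum_y\psi(y)\,p_{(\beta,\gamma)}(y)\Big|\le(2e)^n\varepsilon\qquad\text{for all }\gamma\text{ with }(\beta,\gamma)\in\Theta .$$

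*Proof.* Fix $\gamma$. The sum is a symmetric function $g$ of the inputs, so $M(P_1,\dots,P_n)\doteq\int g\,dP_1\cdots dP_n$ is a symmetric multilinear form. By (3), $|M(P',\dots,P')|\le\varepsilon$ for every input distribution $P'$.

Let $P_J$ be the average of the $P_j$ with $j\in J$. The polarization identity reads
$$n!\,M(P_1,\dots,P_n)=\sum_{\emptyset\ne J\subseteq\{1,\dots,n\}}(-1)^{n-|J|}\,|J|^n\,M(P_J,\dots,P_J).$$
Hence $|M(P_1,\dots,P_n)|\le2^nn^n\varepsilon/n!\le(2e)^n\varepsilon$.

Taking $P_j=P(\,\cdot\mid A_j)$ bounds the average of $g$ over every measurable rectangle of positive measure. So $|g|\le(2e)^n\varepsilon$ almost everywhere. Apply this to a countable dense set of values of $\gamma$ and use continuity. ∎

The proof only uses input distributions with a bounded density with respect to $P$. Our impossibility results therefore remain true if coverage is required only for these.

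### B. Collisions of Resampled Labels

The next lemma bounds how often two different label vectors have nearly the same nuisance statistic. It is used on both sides of the threshold.

**Lemma 2.** *Assume (A1), and let $Y'$ be a second label vector such that the triples $(x_j,Y_j,Y'_j)$ are independent. For every measurable $\kappa\ge0$ on $\mathbb G$,*
$$\mathbb E\big[\kappa(s(Y')-s(Y))\,\mathbb I(Y'\ne Y)\big]\le2nD\int\kappa .$$

*Proof.* Let $V_j$ be the contribution of the observations other than $j$ to $s(Y')-s(Y)$. It is independent of $z_j$. If $Y'_j\ne Y_j$, the difference equals $V_j\pm z_j$. The expectation is thus at most $\sum_j\mathbb E[\kappa(V_j+z_j)+\kappa(V_j-z_j)]\le2nD\int\kappa$. ∎

### C. Exact Confidence Sets

In this subsection only, let $f_\theta(x)=\sigma(\theta^{\mathrm T}x)$. The link $\sigma$ is real analytic on an open interval containing $[-bB,bB]$ and takes values in $[-1,1]$. By Lemma 1, a non-trivial exact set requires a linear relation among the functions $\gamma\mapsto p_{(\beta,\gamma)}(y)$. Relations of this kind also govern identification in panel models with fixed effects [14], [15].

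**Theorem 1.** *Suppose that the conditional law of the first coordinate of $z_1$ given $w_1$ has no atoms. An exact confidence set that is not purely randomized exists for some $n$ if and only if $\sigma$ is a rational function.*

*Proof.* Suppose that $\sigma$ is not rational. Let $\mathcal V\neq\{0\}$ be a finite-dimensional complex space of analytic germs at $0$, and fix $u\in[-bB,bB]$. We claim that the map
$$\mathcal V\times\mathcal V\ni(F,G)\ \mapsto\ F(\zeta)-\sigma(u+a\zeta)\,G(\zeta)\tag{6}$$
is injective for all but finitely many $a$.

The Taylor coefficients of the right-hand side are polynomials in $a$. Hence so are the minors of the matrix of (6). If the claim fails, all maximal minors vanish identically, and the map is injective for no $a$.

Choose $\rho>0$ such that all members of $\mathcal V$ are holomorphic on $|\zeta|<2\rho$. By Hurwitz's theorem and the compactness of the unit sphere of $\mathcal V$, there is an $N_0$ such that no nonzero member has more than $N_0$ zeros in $|\zeta|\le\rho$.

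For every $a>0$ we now have $\sigma(u+a\zeta)=F/G$ with $F,G\in\mathcal V$ and $G\ne0$. So $\sigma$ extends meromorphically to the disc of radius $a\rho$ around $u$. It takes each value $\tau\in\mathbb C$ at most $N_0$ times there, because $F-\tau G$ is a nonzero member of $\mathcal V$. Letting $a\to\infty$, we obtain a meromorphic function on $\mathbb C$ that takes each value at most $N_0$ times. By Picard's theorem it is rational. This contradiction proves the claim.

Fix $\beta$ and restrict to $\gamma=(\zeta,0,\dots,0)$ with small $\zeta$. Let $a_j$ be the first coordinate of $z_j$. Define
$$\mathcal V_0\doteq\mathbb C,\qquad \mathcal V_j\doteq\mathcal V_{j-1}+\sigma(\beta w_j+a_j\zeta)\,\mathcal V_{j-1}.$$
Given $x_1,\dots,x_{j-1}$ and $w_j$, the variable $a_j$ has no atoms. By the claim, the dimension doubles at each step almost surely. The $2^n$ functions $\zeta\mapsto p_{(\beta,\gamma)}(y)$ span $\mathcal V_n$, so they are linearly independent. Lemma 1 with $\varepsilon=0$ gives $\psi\equiv0$.

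Conversely, let $\sigma=F/G$ in lowest terms, with polynomials of degree at most $m$. Then $p_\theta(y)\prod_jG(\theta^{\mathrm T}x_j)$ is a polynomial in $\gamma$ of degree at most $mn$. Once $(mn+1)^k<2^n$, there is a nonzero $\psi_\beta$ with $\sum_y\psi_\beta(y)p_{(\beta,\gamma)}(y)=0$ for all $\gamma$.

Select $\psi_\beta$ by Gaussian elimination after sorting the inputs, and scale it so that $\alpha+\psi_\beta\in[0,1]$. If two inputs coincide, which has probability zero under $P$, put $\psi_\beta=0$. With $U$ uniform on $[0,1]$, the set $\{\beta:U>\alpha+\psi_\beta(Y)\}$ is exact and not purely randomized. ∎

In particular, the logit, probit and complementary log-log links admit no useful exact sets for $\beta$ under such inputs. From now on we return to the logistic model.

## IV. A Nearly Exact Construction

The algorithm has two steps. It first resamples the labels while keeping $s(y)$ in an exponentially small cell. This is approximate conditioning in the spirit of [8], [9], and it leaves a coverage error of at most the order of the cell size. It then makes a rare random correction that cancels exponentially many Taylor coefficients of this error.

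### A. Polynomials on Fine Grids

The correction rests on the following inequality. Here $\operatorname{osc}_Qq\doteq\sup_Qq-\inf_Qq$.

**Lemma 3.** *There is a constant $C_d$ with the following property. Let $K\ge2$ and $C_dKh\log K\le1$, and partition $\mathbb R^d$ into a grid of cubes $Q$ of side $h$. Let $a_Q,b_Q\ge0$ satisfy $a_Q\le b_{Q'}$ whenever the centers of $Q$ and $Q'$ are at distance at most $2$. Then every real polynomial $q$ of degree at most $K$ satisfies*
$$\sum_Qa_Q\operatorname{osc}_Qq\;\le\;C_d\,Kh\,(\log K)^{d+1}\sum_Qb_Q\inf_Q|q| .$$

The factor $Kh$ is essential. Markov's inequality on a fixed cube would give $K^2h$, and hence only half of the threshold. Rakhmanov [16] proved an interior bound of this type for equally spaced points on the line. The gradient estimate below is a version of the Nevai–Totik inequality for the weight $e^{-|x|}$ [17].

*Proof.* Put $\lambda\doteq4K$. Constants in this proof depend only on $d$.

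*Step 1: a gradient estimate.* We show that, for some $\Lambda=C\lambda\log\lambda\ge\lambda$,
$$|q(u)|\le Ae^{\lambda|u-u_0|}\ \text{ for all }u\quad\Longrightarrow\quad|\nabla q(u_0)|\le\Lambda A.\tag{7}$$
For a unit vector $v$, let $g(\tau)\doteq q(u_0+\tau v)/A$. Then $\log|g(\tau)|\le\lambda|\tau|$ on $[-1,1]$. Elsewhere (4) gives $\log|g(\tau)|\le\lambda+K\log(2|\tau|+1)$. In both cases
$$\log|g(\tau)|\le2\lambda\log(1+|\tau|).$$
On the circle $|\zeta|=\delta\doteq1/(\lambda\log\lambda)$, inequality (5) now yields
$$\log|g(\zeta)|\le2\lambda\,\mathbb E\log(1+\delta+\delta|N|)\le C\lambda\delta\log(1/\delta)\le 2C.$$
Cauchy's estimate for $g'(0)$ proves (7).

*Step 2: a local maximum.* Let $c_Q$ be the center of $Q$ and set
$$M_Q\doteq\sup_u|q(u)|\,e^{-\lambda|u-c_Q|}.$$
Let $M'$ be the same supremum restricted to $|u-c_Q|\le1/2$. Apply (4) along lines through $c_Q$. At distance $\tau\ge1$ from $c_Q$ it gives
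$$|q(u)|e^{-\lambda\tau}\le M'e^{\lambda/2-\lambda\tau}(4\tau+1)^K\le M',$$
since $\log(4\tau+1)\le2\tau$. Thus $M_Q$ is attained at a point $u_Q$ with $|u_Q-c_Q|\le1$.

By (7) and the triangle inequality, $|\nabla q(u)|\le\Lambda M_Qe^{\lambda|u-c_Q|}$ for all $u$. In particular,
$$\operatorname{osc}_Qq\le C\Lambda hM_Q.\tag{8}$$

*Step 3: summation.* On the ball of radius $1/(4\Lambda)$ around $u_Q$ we have $|\nabla q|\le e^{1/4}\Lambda|q(u_Q)|$, and hence $|q|\ge|q(u_Q)|/2$. If $C_d$ is large, this ball contains at least $c(\Lambda h)^{-d}$ cubes $Q'$. Each of them satisfies $|c_{Q'}-c_Q|\le2$ and
$$e^{-\lambda|c_{Q'}-c_Q|}\inf_{Q'}|q|\ge M_Q/3 .$$
Consequently,
$$a_QM_Q\le C(\Lambda h)^d\sum_{Q'}e^{-\lambda|c_{Q'}-c_Q|}\,b_{Q'}\inf_{Q'}|q| .$$
Sum over $Q$, using (8) and $\sum_Qe^{-\lambda|c_{Q'}-c_Q|}\le C(\lambda h)^{-d}$. The resulting factor is $C\Lambda h(\Lambda/\lambda)^d$, which is at most a constant times $Kh(\log K)^{d+1}$. ∎

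### B. The Algorithm

The user chooses a rate $r>0$. Put
$$K\doteq\lceil e^{rn}\rceil,\qquad h\doteq\exp(-rn-n^{9/10}),\qquad\ell\doteq n^{3/4}.$$

*Cells and bins.* Let $\square_h\doteq[0,h)^d\times\{0\}\subset\mathbb G$. Partition $\mathbb G$ into a grid of translates of $\square_h$, called *cells*, and shift the grid by a uniform random element of $\square_h$. Two cells, possibly equal, are *neighbors* if they have the same integer coordinates and their centers are at distance at most $2$.

Partition $\mathbb R$ into half-open *bins* of length $\ell$. For a bin $J$, let $J^+$ be the union of $J$ and the two adjacent bins. Write $N(Q,J)$ for the number of label vectors with $s(y)\in Q$ and $t(y)\in J$. Such a vector is *admissible* if
$$N(Q,J)\le e^{n^{4/5}}N(Q',J^+)\quad\text{for every neighbor }Q'\text{ of }Q.\tag{9}$$
Let $\mathcal A_Q$ be the set of admissible vectors with $s(y)\in Q$. It does not depend on $\beta$.

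*Resampling.* Let $U$ be uniform on $[0,1]$. If $Y$ is not admissible, put $\mathcal R(\beta)\doteq U$. If $Y\in\mathcal A_Q$, let $Y'$ be drawn from $\mathcal A_Q$ with probabilities proportional to $e^{\beta t(y)}$, and define the normalized rank
$$\mathcal R(\beta)\doteq\mathbb P'\big(t(Y')<t(Y)\big)+U\,\mathbb P'\big(t(Y')=t(Y)\big),$$
where $\mathbb P'$ refers to $Y'$ alone. The preliminary confidence set is
$$\mathcal C^0_n\doteq\{\beta\in(-B,B):\alpha/2\le\mathcal R(\beta)\le1-\alpha/2\}.$$
The law of $t(Y')$ is stochastically increasing in $\beta$. So $\mathcal R$ is nonincreasing and $\mathcal C_n^0$ is an interval, possibly empty.

Let $\alpha+\psi^0_\beta(y)$ be the probability, over $U$, that $\beta\notin\mathcal C^0_n$ when $Y=y$. If $Y$ itself followed the resampling law, its rank would be uniform on $[0,1]$. Hence $\psi^0_\beta$ vanishes at inadmissible vectors, and
$$\sum_{y\in\mathcal A_Q}\psi^0_\beta(y)\,e^{\beta t(y)}=0\qquad\text{for every cell }Q.\tag{10}$$

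*Correction.* Define
$$\delta_n\doteq3\,C_d\,Kh\,(\log K)^{d+1}\exp(n^{4/5}+2B\ell).$$
Since $Kh\le2\exp(-n^{9/10})$, we have $n\delta_n\to0$.

**Lemma 4.** *Suppose that $C_dKh\log K\le1$. For all inputs, all shifts of the grid and all $|\beta|<B$, there is a function $\chi_\beta$ with $\max_y|\chi_\beta(y)|\le\delta_n$ such that*
$$\sum_y\big(\psi^0_\beta(y)+\chi_\beta(y)\big)\,e^{\beta t(y)}\,q(s(y))=0\tag{11}$$
*for every polynomial $q$ on $\mathbb R^k$ of degree at most $K$.*

*Proof.* Put
$$a_Q\doteq\sum_{y\in\mathcal A_Q}e^{\beta t(y)},\qquad b_Q\doteq3\exp(n^{4/5}+2B\ell)\sum_{y:\,s(y)\in Q}e^{\beta t(y)} .$$
A point of $J$ and a point of $J^+$ differ by at most $2\ell$, and every real number lies in three of the sets $J^+$. Summing (9) over the bins that satisfy it therefore gives $a_Q\le b_{Q'}$ for all neighbors $Q,Q'$.

Use (10), and then apply Lemma 3 separately for each value of the integer coordinates. This gives
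$$\Big|\sum_y\psi^0_\beta(y)e^{\beta t(y)}q(s(y))\Big|\le\sum_Qa_Q\operatorname{osc}_Qq\le\delta_n\sum_y\big|e^{\beta t(y)}q(s(y))\big| .$$
Thus $\psi^0_\beta$ acts as a functional of norm at most $\delta_n$ on the subspace of $\ell^1(\{\pm1\}^n)$ formed by the vectors $(e^{\beta t(y)}q(s(y)))_y$. By the Hahn–Banach theorem, this functional has an extension of norm at most $\delta_n$. Take $-\chi_\beta$ to be the vector representing the extension. ∎

We choose the $\chi_\beta$ of least Euclidean norm with these properties. It is a semi-algebraic, hence measurable, function of the numbers $\psi^0_\beta(y)$, $e^{\beta t(y)}$ and $s(y)$. The output of the algorithm is selected by an independent coin:
$$\mathcal C_n\doteq\begin{cases}\mathcal C^0_n&\text{with probability }1-1/n,\\[1mm] \{\beta\in(-B,B):U>\alpha+(n-1)\chi_\beta(Y)\}&\text{with probability }1/n.\end{cases}\tag{12}$$
We use (12) whenever
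$$C_dKh\log K\le1,\qquad n\delta_n\le\min(\alpha,1-\alpha),\qquad e^{2bBn}\frac{(bBn)^{K+1}}{(K+1)!}\le e^{-K}.\tag{13}$$
These conditions involve only known constants and hold for all large $n$. For the finitely many other $n$, the output is $(-B,B)$ with probability $1-\alpha$ and empty otherwise.

**Theorem 2.** *For every $r>0$ and every $n$, the algorithm satisfies*
$$\operatorname{err}(\mathcal C_n)\le\exp(-e^{rn}).$$
*The same bound holds conditionally on any inputs.*

*Proof.* We may assume (13). Given the sample and the grid, $\beta$ is excluded with probability $\alpha+\tilde\psi(Y)$, where
$$\tilde\psi\doteq(1-1/n)(\psi^0_\beta+\chi_\beta),\qquad|\tilde\psi|\le1 .$$
By (1), the conditional coverage error at $(\beta,\gamma)$ is the absolute value of
$$\frac{\sum_y\tilde\psi(y)\,p_{(\beta,0)}(y)\,e^{\gamma^{\mathrm T}s(y)}}{\sum_yp_{(\beta,0)}(y)\,e^{\gamma^{\mathrm T}s(y)}} .$$
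As $|\gamma^{\mathrm T}s(y)|\le bBn$, the denominator is at least $e^{-bBn}$. By (11), the exponential in the numerator may be replaced by its Taylor remainder after degree $K$. That remainder is at most $e^{bBn}(bBn)^{K+1}/(K+1)!$ in absolute value. By (13), the error is at most $e^{-K}\le\exp(-e^{rn})$. ∎

The proof used only that $|\psi^0_\beta|\le1$, that $\psi^0_\beta$ vanishes at inadmissible vectors, and (10). The same correction therefore applies to every ranking function of [1], evaluated on $Y$ and independent copies of $Y'$.

### C. Distribution of the Cells

It remains to show that conditioning on such a small cell loses no information about $\beta$. This is a question about random subset sums, related to the phase transition in number partitioning [18].

Let $\varphi_n$ be the density of the normal law $\mathcal N(\bar s,n\Sigma_{zz})$. For $a\in\mathbb R$ and $u\in\mathbb G$, define
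$$g_a(u)\doteq h^{-d}\,\mathbb E_x\big[e^{ia\Delta(Y)}\,\mathbb I(s(Y)\in u+\square_h)\big].$$
In the next lemma, $h$ is a free parameter.

**Lemma 5.** *Assume (A1) and (A2). Fix $a\in\mathbb R$ and $0<r_1<H_*/d$. Uniformly in $h\in[e^{-r_1n},1]$, we can write*
$$g_a=e^{-a^2I/2}\varphi_n+g_a'+g_a'',$$
*where $n^{k/2}\sup|g_a'|\to0$ in probability and, for all large $n$,*
$$\mathbb E\int_{|u|\le2bn}|g_a''(u)|\,du\le e^{-cn}.$$

*Proof.* We use Fourier transforms on $\mathbb G$, with frequencies $\xi\in\mathbb R^d\times[-\pi,\pi]^{d_0}$. The transform $\hat g_a(\xi)$ is the characteristic function of the uniform law on $-\square_h$ multiplied by $\mathbb E_x\exp(ia\Delta(Y)+i\xi^{\mathrm T}s(Y))$. The latter is a product over the observations. Its $j$th factor has squared modulus
$$1-2\eta_j(1-\eta_j)(1-\cos\omega_j),\qquad\omega_j\doteq\xi^{\mathrm T}z_j+a\tilde w_j/\sqrt n.\tag{14}$$
Let $\Pi$ be the operator that keeps the frequencies $|\xi|\le1/b$. Set
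$$g_a'\doteq\Pi g_a-e^{-a^2I/2}\varphi_n,\qquad g_a''\doteq g_a-\Pi g_a .$$

*Low frequencies.* If $|\xi|\le1/b$ and $n$ is large, then $|\omega_j|\le2$, so $1-\cos\omega_j\ge\omega_j^2/3$. By (14), (A2) and the law of large numbers, almost surely $|\hat g_a(\xi)|\le Ce^{-cn|\xi|^2}$ on this range for all large $n$.

The definition of $\nu$ gives $\mathbb E[\eta_1(1-\eta_1)\tilde w_1z_1]=0$. Hence the central limit theorem for bounded independent variables yields, for almost all input sequences and every $v\in\mathbb R^k$,
$$e^{-iv^{\mathrm T}\bar s/\sqrt n}\,\hat g_a(v/\sqrt n)\to\exp\big(-a^2I/2-v^{\mathrm T}\Sigma_{zz}v/2\big).$$
Fourier inversion and dominated convergence give $n^{k/2}\sup|g'_a|\to0$.

*High frequencies.* The continuous function $\mathbb E\cos(\xi^{\mathrm T}z_1)$ tends to zero at infinity by (A1). It equals one only if $\xi^{\mathrm T}z_1\in2\pi\mathbb Z$ almost surely. In that case (A1) forces the first $d$ coordinates of $\xi$ to vanish, and (A2) forces the others to vanish. So there is a $\rho<1$ such that, for large $n$, the expectation of (14) is at most $\rho$ whenever $|\xi|>1/b$.

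We next discard the overly likely label vectors and count collisions, as in the leftover hash lemma [19]. Choose $\epsilon>0$ with $(1-\epsilon)H_*>dr_1+\epsilon$, and let $m\doteq\lfloor\epsilon n\rfloor$. Let $\mathcal E$ be the event that the vector of the first $n-m$ labels has conditional probability at most $h^d$. The negative logarithm of this probability is a sum of $n-m$ bounded i.i.d. variables with mean $H_*$. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le e^{-cn}$.

Split $g_a=g^{\mathcal E}+g^{\mathcal E^c}$ by inserting the indicators of the two events. Let $G$ be defined like $g^{\mathcal E}$, but with only the first $n-m$ observations contributing to $s$ and $\Delta$. Let $S$ be their contribution to $s$, and let $(S',\mathcal E')$ come from a conditionally independent copy of their labels. Then
$$\int|G|^2\le\mathbb E_x\big[\kappa(S'-S)\,\mathbb I(\mathcal E\cap\mathcal E')\big],\qquad\kappa(v)\doteq h^{-2d}\operatorname{vol}\big(\square_h\cap(v+\square_h)\big).$$
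Here $\kappa(0)=h^{-d}$ and $\int\kappa=1$. Pairs of equal label vectors contribute at most $1$, by the definition of $\mathcal E$. Lemma 2 bounds the contribution of the other pairs, so
$$\mathbb E\int|G|^2\le1+2nD.$$

The transform of $g^{\mathcal E}$ is $\hat G$ times the last $m$ factors of the product. These factors are independent of each other and of $G$. Plancherel's identity gives
$$\mathbb E\int|g^{\mathcal E}-\Pi g^{\mathcal E}|^2\le(1+2nD)\,\rho^m .$$
Finally, both $\int|g^{\mathcal E^c}|$ and $\sup|\Pi g^{\mathcal E^c}|$ are at most $\mathbb P_x(\mathcal E^c)$. The set $\{|u|\le2bn\}$ has volume $O(n^k)$, so the bound on $g_a''$ follows from the Cauchy–Schwarz inequality. ∎

Lemma 5 controls most cells, but (9) concerns every one of exponentially many neighbors. We close this gap with the squaring argument of Erdős and Rényi [20]; see also [21]. From here on, $h$ is again the value used by the algorithm.

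**Lemma 6.** *Assume (A1), (A2) and $r<H_*/d$. With probability tending to one, every neighbor $Q'$ of the cell containing $s(Y)$ satisfies*
$$p_{\theta^*}\big\{y:\ s(y)\in Q',\ |t(y)-\bar t|\le\ell/2\big\}\ge e^{-\ell}h^d .$$

*Proof.* Let $n'\doteq n-\lfloor n^{1/4}\rfloor$. Write $S_j,T_j$ for the contributions of the first $j$ observations to $s(Y),t(Y)$, and put $\bar s'\doteq\mathbb E_xS_{n'}$. For $n'\le j\le n$, let
$$\mu_j(u)\doteq(h/2)^{-d}\,\mathbb P_x\big(S_j\in u+\square_{h/2},\ |T_{n'}-\mathbb E_xT_{n'}|\le\ell/4\big).$$
This function depends only on the first $j$ inputs. For $j>n'$ it satisfies
$$\mu_j(u)=(1-\eta_j)\,\mu_{j-1}(u)+\eta_j\,\mu_{j-1}(u-z_j).\tag{15}$$
Fix $M>0$ and define the set of *holes*
$$\mathcal H_j\doteq\big\{u\in\mathbb G:\ |u-\bar s'|\le M\sqrt n-(j-n')b,\ \ \mu_j(u)<\eta_0^{\,j-n'}n^{-k}\big\}.$$
Let $v_j\doteq D\operatorname{vol}(\mathcal H_j)$.

Apply Lemma 5 to the first $n'$ observations, with $a=0$, side $h/2$ and some $r_1\in(r,H_*/d)$. With probability tending to one, $\varphi_{n'}+g_0'\ge2n^{-k}$ on $\{|u-\bar s'|\le M\sqrt n\}$. By Hoeffding's inequality, $g_0-\mu_{n'}$ is a nonnegative function with integral at most $2e^{-c\sqrt n}$. On $\mathcal H_{n'}$ we then have $|g_0''|+(g_0-\mu_{n'})>n^{-k}$. Markov's inequality shows that $v_{n'}\le1/n$ with probability tending to one.

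If $u\in\mathcal H_j$, then (15) implies that both $u$ and $u-z_j$ lie in $\mathcal H_{j-1}$. By (A1),
$$\mathbb E[v_j\mid x_1,\dots,x_{j-1}]\le v_{j-1}^2 .$$
Put $\epsilon_{n'}\doteq1/n$ and $\epsilon_j\doteq\epsilon_{j-1}^{3/2}$. Markov's inequality gives
$$\mathbb P(v_{j-1}\le\epsilon_{j-1},\ v_j>\epsilon_j)\le\epsilon_{j-1}^{1/2},$$
and these bounds sum to $O(n^{-1/2})$. Hence, with probability tending to one,
$$v_n\le n^{-(3/2)^{n-n'}}<D(h/2)^d .$$

On this event, consider any cell $u_0+\square_h$ with $|u_0-\bar s'|\le M\sqrt n/2$. The cube $u_0+\square_{h/2}$ has larger volume than $\mathcal H_n$, so it contains a point $u\notin\mathcal H_n$. For large $n$, this point lies in the ball that defines $\mathcal H_n$. Therefore
$$(h/2)^d\mu_n(u)\ge(h/2)^d\,\eta_0^{\,n-n'}n^{-k}\ge e^{-\ell}h^d .$$
Moreover, $u+\square_{h/2}$ is contained in the cell, and the last $n-n'$ observations change $t-\bar t$ by at most $bn^{1/4}\le\ell/4$. This proves the claimed inequality for all such cells. Since $|s(Y)-\bar s'|=O_P(\sqrt n)$ and $M$ is arbitrary, the lemma follows. ∎

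### D. Efficiency

**Theorem 3.** *Assume (A1), (A2) and $r<H_*/d$. Then the confidence sets (12) are efficient.*

*Proof.* It suffices to treat $\mathcal C_n^0$. Let $Q=V+\square_h$ be the cell containing $s(Y)$. Because of the random shift, $s(Y)-V$ is uniform on $\square_h$ and independent of the sample. Given the inputs, $V$ therefore has density $g_0$. Given the inputs and $V$, the law of $Y$ is $p_{\theta^*}$ conditioned on $s(y)\in Q$, and
$$\mathbb E_x\big[e^{ia\Delta(Y)}\mid V\big]=g_a(V)/g_0(V).$$

*Step 1: the conditional law of the score.* For fixed $M$, the ball $\mathcal B\doteq\{|u-\bar s|\le M\sqrt n\}$ has volume $O(n^{k/2})$. Lemma 5 gives, in probability,
$$\int_{\mathcal B}\big|g_a-e^{-a^2I/2}g_0\big|\to0,\qquad\int_{\mathcal B}g_0\,\mathbb I(g_0>1)\to0 .$$
Since $|V-\bar s|=O_P(\sqrt n)$, we obtain $g_a(V)/g_0(V)\to e^{-a^2I/2}$ in probability for every $a$. So the conditional law of $\Delta(Y)$ given the inputs and $V$ converges weakly to $\mathcal N(0,I)$, in probability. We also obtain, with probability tending to one,
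$$p_{\theta^*}\{y:s(y)\in Q\}=h^dg_0(V)\le h^d.\tag{16}$$

*Step 2: admissibility.* With probability tending to one, $|t(Y)-\bar t|\le\ell/2$. The bin $J$ of $t(Y)$ then satisfies $J^+\supseteq[\bar t-\ell/2,\bar t+\ell/2]$.

Let $Q'$ be a neighbor of $Q$. By (1), the probabilities of a vector counted by $N(Q,J)$ and of a vector counted by $N(Q',J^+)$ differ by a factor of at most $e^{B(2\ell+3)}$. Together with (16) and Lemma 6, this gives, for all neighbors at once,
$$N(Q,J)\le e^{\ell+B(2\ell+3)}N(Q',J^+).$$
As $\ell=o(n^{4/5})$, condition (9) follows for large $n$. So $Y$ is admissible with probability tending to one. Consequently, the conditional probability of $\mathcal A_Q$ given the inputs and $V$ tends to one in probability.

*Step 3: the endpoints.* Fix $v\in\mathbb R$ and let $\beta_n\doteq\beta^*+v/\sqrt n$. On the cell $Q$ the statistic $s$ varies by at most $h\sqrt d$. Uniformly on this cell,
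$$e^{\beta_nt(y)}\propto p_{\theta^*}(y)\,e^{v\Delta(y)}\,(1+O(h)),\qquad t(y)-t(Y)=\sqrt n\,\big(\Delta(y)-\Delta(Y)\big)+O(h).$$
Thus the law of $\Delta(Y')$ arises from the conditional law of Step 1 by deleting mass $o_P(1)$, multiplying by $e^{v\Delta}(1+O(h))$, and normalizing.

Hoeffding's lemma bounds $\mathbb E\,e^{2v\Delta(Y)}$ uniformly in $n$, so the corresponding conditional expectation is $O_P(1)$. By the Cauchy–Schwarz inequality, the deleted mass and the tails remain negligible after the multiplication. Hence the law of $\Delta(Y')$ converges to $\mathcal N(vI,I)$, in probability. Its distribution function converges uniformly, because the limit is continuous. Therefore
$$\mathcal R(\beta^*+v/\sqrt n)=\Phi\Big(\frac{\Delta(Y)-vI}{\sqrt I}\Big)+o_P(1).$$
Both $\mathcal R$ and its limit are monotone in $v$, and $\Delta(Y)=O_P(1)$. So the approximation is uniform on compact sets of $v$. Solving for the levels $\alpha/2$ and $1-\alpha/2$ gives (2). ∎

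The algorithm does not need to know $H_*$, $D$ or $P$. A single choice of $r$ is efficient at every distribution that satisfies (A1), (A2) and $H_*>dr$.

## V. Optimality of the Threshold

We now show that no method can go beyond this rate.

**Theorem 4.** *Assume (A1), and let $\mathcal C_n$ be any confidence sets with $\operatorname{err}(\mathcal C_n)\le\exp(-e^{rn})$ for all large $n$. If $\theta_0=(\beta,\gamma_0)\in\Theta$ satisfies $H(\theta_0)<dr$, then under the true distribution*
$$\mathbb P(\beta\in\mathcal C_n)\to1-\alpha .$$
*In particular, if $r>H_*/d$, this holds for every $\beta$ in a fixed neighborhood of $\beta^*$.*

*Proof.* Choose $r'$ with $H(\theta_0)/d<r'<r$, and put $L\doteq e^{r'n}$. Choose $\rho\in(0,1]$ such that $(\beta,\gamma_0+u)\in\Theta$ whenever $|u|\le\rho$. Fix inputs for which Lemma 1 holds, and define
$$F(u)\doteq\sum_y\psi(y)\,p_{\theta_0}(y)\,e^{u^{\mathrm T}s(y)},\qquad u\in\mathbb C^k .$$
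For real $u$ with $|u|\le\rho$, the weights $p_{\theta_0}(y)e^{u^{\mathrm T}s(y)}$ equal $p_{(\beta,\gamma_0+u)}(y)$ times a constant that is at most $e^{bn}$. Lemma 1 then gives
$$|F(u)|\le\varepsilon'\doteq e^{bn}(2e)^n\exp(-e^{rn}).$$

*Step 1: extrapolation to imaginary arguments.* For a real unit vector $v$, let $G(\zeta)\doteq F(\zeta v)$. Let $G_m$ be its Taylor polynomial of degree $m\doteq\lceil30bnL\rceil$. The $j$th Taylor coefficient is at most $(bn)^j/j!$ in absolute value. For $|\zeta|\le L$ it follows that
$$|G(\zeta)-G_m(\zeta)|\le\sum_{j>m}\Big(\frac{ebn|\zeta|}{m}\Big)^j\le\Big(\frac{|\zeta|}{10L}\Big)^m .$$
In particular, $|G_m|\le\varepsilon'+(\rho/(10L))^m$ on $[-\rho,\rho]$. By (4), for $|\zeta|\le L$,
$$|G(\zeta)|\le(3L/\rho)^m\varepsilon'+0.3^m+0.1^m .$$
Since $m\log(3L/\rho)=O(n^2e^{r'n})=o(e^{rn})$, we conclude that, for all large $n$,
$$|F(i\xi)|\le e^{-L}\qquad\text{for all real }\xi\text{ with }|\xi|\le L.\tag{17}$$

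*Step 2: isolating the observed labels.* Let $a\doteq L/(4d)$. Let $\xi$ be a random vector with independent coordinates. The first $d$ have the triangular law on $[-2a,2a]$, and the others are uniform on $[-\pi,\pi]$. For large $n$ we have $|\xi|\le L$. On $\mathbb G$, the characteristic function of $\xi$ is
$$\kappa(u)=\mathbb I(u_{d+1}=\dots=u_k=0)\prod_{j=1}^d\Big(\frac{\sin au_j}{au_j}\Big)^2 .$$
It satisfies $\kappa\ge0$, $\kappa(0)=1$ and $\int\kappa=(\pi/a)^d$.

Averaging $e^{-i\xi^{\mathrm T}s(Y)}F(i\xi)$ over $\xi$ and using (17) gives
$$\Big|\sum_y\psi(y)\,p_{\theta_0}(y)\,\kappa(s(y)-s(Y))\Big|\le e^{-L}.$$
Separating the term $y=Y$, we obtain
$$|\psi(Y)|\,p_{\theta_0}(Y)\le e^{-L}+\sum_{y\ne Y}p_{\theta_0}(y)\,\kappa(s(y)-s(Y)).$$

Apply Lemma 2 with $Y'$ resampled from $\theta_0$. The right-hand side then has expectation $O(ne^{-dr'n})$. On the other hand, the law of large numbers gives
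$$-\tfrac1n\log p_{\theta_0}(Y)\to H(\theta_0)<dr' .$$
Thus $\psi(Y)\to0$ in probability. As $|\psi|\le1$, the first claim follows from (3). The second follows by taking $\gamma_0=\gamma^*$ and using the continuity of $H$. ∎

## VI. Conclusions

We studied whether the exact, distribution-free coverage of label resampling can be kept in the presence of nuisance parameters. For linear models with an analytic link and continuous inputs, non-trivial exact sets exist precisely when the link is rational.

For logistic regression, Theorems 2–4 give an all-or-nothing transition at
$$\frac1n\log\log\frac1{\operatorname{err}(\mathcal C_n)}=\frac{H_*}{d}.$$
Below this value, resampling within small cells and a rare correction reproduce the Wald interval asymptotically. Above it, no method can distinguish the true value from nearby false ones. Noisier labels allow more accurate coverage, and integer-valued nuisance covariates do not enter the count $d$.

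The converse concerns the two-sided coverage error, so it does not restrict conservative sets. The algorithm enumerates label vectors and takes exponential time, and its constants were not optimized; its purpose is to identify the statistical limit. The critical case $r=H_*/d$, the threshold for other non-rational links, and the accuracy attainable in polynomial time remain open.
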